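# How faint a hole can a barcode see?

Claude

*Autonomous unpublished manuscript*

### A detection law for fixed-precision Čech persistence on the torus, with a comparison to kernel tests

**Abstract.** Tests built on persistent homology are usually analysed one summary at a time. We bound all summaries at once, in the following model. The data are a Poisson sample of mean size $n$ from a bounded density $h$ on the flat torus of dimension $d\ge2$, and the null hypothesis is uniformity. The test sees the Čech barcode in every degree at fixed precision: radii are rounded to a fixed fraction of the inter-point spacing, and births are paired with deaths up to an arbitrary fixed cap. Detection is then governed by
$$\mathcal J_n(h)=\int (h-1)^2\,n^{\max(1/2,\;1-h)} .$$
If $\mathcal J_n$ is polynomially small, the law of the barcode is polynomially close in total variation to its null law, for all large $n$ outside a set of finite logarithmic measure. If $\mathcal J_n$ is polynomially large, $h$ is piecewise constant above the inter-point scale, and the rounding is fine enough, then the Euler characteristic or the covering radius detects the change.

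The law gives a power gap in both directions between barcodes and single-kernel tests with a fixed threshold. For a hole of unknown location, relative density $\rho$ and volume $n^{\gamma-1}$, the detection threshold is $\gamma=\min(\rho,1/2)$ for barcodes and $\gamma=1/3$ for kernels. Persistence thus has the better exponent exactly when $\rho<1/3$. For a coarse change, barcodes need amplitude $n^{-1/4+o(1)}$, whereas kernels need only $n^{-1/2+o(1)}$.

## 1 Introduction

A barcode can be turned into a test in many ways, and the failure of one says little about the others. Kaleche [1] met this difficulty when comparing persistent homology with moments and kernel tests as detectors of distribution shift. Several negative findings disappeared when the first landscape was replaced by total persistence. That paper concludes that on coarse changes persistence loses on cost rather than on power, and it leaves open whether fine structure favours persistence.

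Both issues concern the information in the barcode before any summary is chosen. To settle them one must compare the distributions of the whole barcode under the two hypotheses. We do this for Poisson samples on a flat torus, a uniform null, and Čech barcodes at fixed precision. Our contributions:

1. **A lower bound for every summary** (§3). For every bounded density with $\mathcal J_n(h)\le n^{-c}$, the recorded barcode is asymptotically independent of which hypothesis holds. No smoothness is assumed. A sparse set of $n$ is excluded unless the displaced mass is polynomially smaller than $n^{-1/2}$.
2. **A matching test** (§3.1). For step densities and a fine enough grid, two numbers detect whenever $\mathcal J_n(h)\ge n^{c}$. One is a signed count of bars at a small radius, and the other is the radius at which the last hole closes.
3. **A comparison with kernels** (§4). For a localised change, a Gaussian kernel with bandwidth equal to the feature scale is rate-optimal among single-kernel tests with a fixed threshold. This is the calibration rule proposed in [1]. Barcodes beat all such tests on holes that are more than two-thirds empty, and lose on shallower ones.

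## 2 Setup and related work

**Model.** Fix $d\ge2$. We observe a Poisson process of intensity $nh$ on $\mathbb R^d/\mathbb Z^d$, where $h$ is a probability density. The null is $h\equiv1$. Let $U_r$ be the union of the closed balls of radius $r$ about the sample. With coefficients in a fixed field, put
$$\beta_q^{r,s}=\operatorname{rank}\big(H_q(U_r)\to H_q(U_s)\big).$$
This is the number of degree-$q$ bars that contain $[r,s]$.

**The recorded barcode.** Fix $\eta\in(0,1)$ and an increasing function $\Phi:\mathbb N\to\mathbb N$ with $\Phi(i)>i$. Let $\mu$ be the largest power of $2$ not exceeding $\eta n^{-1/d}$. The *recorded barcode* $\mathrm{Bar}$ consists of the number of sample points and the ranks
$$\beta_q^{i\mu,\,j\mu},\qquad 0\le q\le d,\quad 1\le i\le j\le\Phi(i).$$
Thus endpoints are rounded to a grid, and bars containing no grid point are dropped. For bars that outlast the cap $\Phi$, we forget which birth belongs to which death. There is no largest radius. The constant $\eta$ may be arbitrarily small and $\Phi$ may grow arbitrarily fast. A *barcode test* is any test that depends on the sample only through $\mathrm{Bar}$.

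**Related work.** Limit theorems for persistent Betti numbers [2, 3] underlie tests based on particular summaries [4, 5]. The closest negative result is that of Vishwanath, Fukumizu, Kuriki and Sriperumbudur [6], who exhibit densities with the same first-order limits of Betti numbers. Equality of such limits does not bound the power of a test. The minimax bounds in [7, 8] concern independent draws from populations of diagrams, and those in [9] allow the test to see the whole sample.

In dimension one the barcode is the unordered list of spacings. Chibisov [10] showed that symmetric spacings tests have no power at distance $n^{-1/2}$; Lockhart [11] revisits this and discusses the rate $n^{-1/4}$. Their method uses the exchangeability of spacings, which is unavailable for $d\ge2$. The rate $n^{-1/4}$ also occurs for particular graph-based tests [12]. The contrast between sum and maximum statistics is familiar in sparse detection [13, 14], and the null behaviour of the largest empty ball is due to Janson [15]. We know of no earlier sharp detection boundary for arbitrary functions of a barcode in all degrees.

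**Tools.** Two ideas are borrowed. Penrose and Peres [16] use shielded regions to extract independent summands from a geometric functional. Our use of convexity in the intensity is inspired by the treatment of cluster numbers in [17]. We also use the nerve theorem, Lefschetz duality and the following facts.

- For Poisson processes we use the Mecke formula, the Harris inequality (increasing events are positively correlated) and the Poincaré inequality [18]. The last says that $\operatorname{Var}F$ is at most the integral of $E(D_xF)^2$ against the intensity, where $D_xF(\xi)=F(\xi\cup\{x\})-F(\xi)$.
- Write $X^t$ for the open $t$-neighbourhood of a set. For bounded $X\subset\mathbb R^d$ and $a\ge1$, Kneser's inequality gives $|X^{at}|\le a^d|X^t|$ [19].
- A point is *critical* for the distance to a closed set if it lies in the convex hull of its nearest points. Across an interval without critical values, inclusions of bounded superlevel sets are homotopy equivalences [20]. The distance to a semialgebraic set has finitely many critical values [21].

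## 3 A detection law for barcodes

**Theorem 1 (detection law).** *Fix $d,\eta,\Phi$. There is a set $\mathcal E\subset[2,\infty)$ with $\int_{\mathcal E}dn/n<\infty$ such that the following hold for every $M\ge1$ and $c\in(0,1/4]$, uniformly over densities $h\le M$.*

*(a) Suppose that $\mathcal J_n(h)\le n^{-c}$, and that either $n\notin\mathcal E$ or $\int|h-1|\le n^{-1/2-c}$. Then, for large $n$,*
$$d_{\rm TV}\big(\mathrm{Law}_h(\mathrm{Bar}),\ \mathrm{Law}_1(\mathrm{Bar})\big)\le n^{-c/5}.$$
*In particular, the power of every barcode test exceeds its level by at most $n^{-c/5}$.*

*(b) Suppose that $\mathcal J_n(h)\ge n^{c}$, that $h$ is constant on each cube of a grid of side at least $n^{-1/d}\log n$, and that $\eta\le\eta_0(d,M)$. Then a barcode test that does not depend on $h$ has both error probabilities tending to zero.*

In all proofs we rescale to a torus $\mathbb T$ of volume $n$. The sample then has intensity $h$, and the grid of radii is $\tau\mathbb N$ with $\tau\in(\eta/2,\eta]$. Put $g=h-1$ and $\ell=\log n$, so that
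$$\int_{\mathbb T}g=0,\qquad \mathcal J_n(h)=\int_{\mathbb T}g^2\,n^{-\min(h,1/2)}.$$
We write $X\preceq Y$ for $X\le n^{o(1)}Y$, where the $o(1)$ depends only on $d,\eta,\Phi,M,c$. A quantity is *negligible* if it is smaller than every power of $n$.

### 3.1 Two numbers attain the law

*Proof of Theorem 1(b).* Either $\|g\|_2^2\ge n^{1/2+c}/2$ or $\int_{\{h<1/2\}}n^{-h}\ge n^c/2$.

In the first case we use $\chi=\sum_q(-1)^q\beta_q^{\tau,\tau}$. Counting simplices of the nerve gives
$$E_h\chi=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}\int 1\Big\{\bigcap_i\bar B(x_i,\tau)\ne\emptyset\Big\}\prod_i h(x_i)\,dx_1\cdots dx_k .$$
The product equals $1+\sum_i g(x_i)$ up to an error of at most $M^{k-2}\sum_{i<j}|g(x_i)g(x_j)|$. The linear terms integrate to zero by translation invariance.

Let $a=|B(0,2\tau)|$. Since $g$ is constant on cubes of side at least $\ell$, the term $k=2$ contributes $-\frac a2(1+o(1))\|g\|_2^2$ to $E_h\chi-E_1\chi$. The terms $k\ge3$ contribute at most $\frac a2(e^{Ma}-1)\|g\|_2^2$ in absolute value. Choose $\eta_0$ so that $e^{Ma}\le3/2$. Then $E_1\chi-E_h\chi\ge a\|g\|_2^2/5$ for large $n$. The Poincaré inequality gives $\operatorname{Var}\chi=O(n)$ under both laws. We reject if $\chi<E_1\chi-n^{(1+c)/2}$.

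For the second case, take a grid radius $s$ with $|B(0,s)|=(1+c/2+o(1))\ell$. We also reject if $\beta_d^{s,s}=0$, that is, if $U_s\ne\mathbb T$. This event forces one of $O(n)$ fixed balls of radius $s-1$ to be empty, so its null probability is at most $n^{-c/2+o(1)}$. Under $h$, pack the cubes where $h<1/2$ with disjoint balls of radius $s$. The number of empty ones is a sum of independent indicators with mean
$$\succeq\int_{\{h<1/2\}}n^{-(1+c/2)h}\succeq n^{3c/4}.$$
It is therefore positive with probability tending to one. ∎

### 3.2 Small and large radii

From now on assume the hypotheses of (a). For large $n$ they give
$$\|g\|_2^2\le n^{1/2-c},\qquad \|g\|_1\le n^{3/4},\qquad |\{h<c/2\}|\le1. \tag{1}$$
Take a unit Poisson process $\Pi$ on $\mathbb T\times[0,\infty)$ and put $\omega_f=\{x:(x,t)\in\Pi,\ t\le f(x)\}$. The two samples are $\omega=\omega_1$ and $\omega'=\omega_h$. We first bound the difference between their barcodes (Lemmas 1 and 3). We then absorb this difference exactly into independent local fluctuations (Lemma 4 and §3.6).

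It is convenient to use the vacant sets $V_r=\mathbb T\setminus U_r$. For $0\le q<d$ let
$$b_q^{r,s}=\operatorname{rank}\big(H_{d-1-q}(V_s)\to H_{d-1-q}(V_r)\big),\qquad w_p(r)=\operatorname{rank}\big(H_p(V_r)\to H_p(\mathbb T)\big).$$
Then
$$\beta_q^{r,s}-\tbinom dq+w_{d-q}(r)=b_q^{r,s}-w_{d-q-1}(s). \tag{2}$$
Indeed, by the exact sequence of $(\mathbb T,U_r)$ and the duality $H^k(\mathbb T,U_r)\cong H_{d-k}(V_r)$, both sides equal the rank of the map induced between the kernels of $H_q(U_r)\to H_q(\mathbb T)$ and $H_q(U_s)\to H_q(\mathbb T)$.

Let $Z$ be the vector consisting of the number of points and, for recorded pairs $(r,s)$, the coordinates
$$Z_q^{r,s}=\beta_q^{r,s}+1\{q=d-1,\ V_s\neq\emptyset\},\qquad 0\le q<d.$$
For $q=0$ we keep only $r=s$, since $\beta_0^{r,s}=\beta_0^{s,s}$. The indicator cancels $w_0$ in (2). Hence *vacant components lying in embedded balls affect $Z$ only through $b$, and do so additively.* When $V_r\cap A$ is a union of such components, we write $b_q^{r,s}(A)$ for their contribution.

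Let $u=u_n$ be an integer tending to infinity and constant on each interval $2^j\le n<2^{j+1}$. It depends only on $d,\eta,\Phi$. We take it to grow so slowly that
$$v:=\eta\,\Phi(\lceil 2u/\eta\rceil)\le\log\log n$$
for large $n$. Lemma 4 imposes one more condition of this kind.

Call a coordinate of $Z$ *high* if $r\ge u$. The others, including the number of points, are *low*. There are $O(v^2)$ low coordinates, and their radii are at most $v$.

Suppose that $V_u\ne\emptyset$ and that its components lie in embedded balls. Then $V_s\ne\emptyset$ if and only if $s<u$ or $Z_{d-1}^{s,s}>d$. Also $\beta_d^{r,s}=1\{V_r=\emptyset\}$, so $Z$ determines $\mathrm{Bar}$. By Lemma 2 below, the supposition fails with probability $O(n^{-5})$. It therefore suffices to compare the laws of $Z(\omega)$ and $Z(\omega')$.

### 3.3 Small radii: the first order cancels

**Lemma 1.** *There is a set $\mathcal E$ as in Theorem 1 such that every low coordinate of $Z(\omega')-Z(\omega)$ has expected absolute value $\preceq n^{1/2-c/2}$.*

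*Proof.* **Monotone increments.** Let $\mathcal K_r$ be the Čech complex of a finite set $\xi$. Then
$$\beta_q^{r,s}=\dim\ker\partial_q|_{\mathcal K_r}+\dim\ker\partial_{q+1}|_{\mathcal K_s}-\dim\{\alpha\in C_{q+1}(\mathcal K_s):\partial\alpha\in C_q(\mathcal K_r)\}.$$
Each of the three terms, and also $\#\xi$, has the form $F(\xi)=\dim L(\xi)$. Here $L(\xi)$ consists of the chains in a fixed linear space whose vertices all lie in $\xi$. It suffices to treat such an $F$.

If $\xi\subset\xi'$ and $x\notin\xi'$, then $L(\xi\cup x)\cap L(\xi')=L(\xi)$. Thus $L(\xi\cup x)/L(\xi)$ injects into $L(\xi'\cup x)/L(\xi')$, and
$$0\le D_xF(\xi)\le D_xF(\xi')\le\big(1+\#(\xi'\cap \bar B(x,2v))\big)^d. \tag{3}$$
At bounded intensity, each moment of the right side is $\preceq1$. If $\|g\|_1\le n^{1/2-c}$, we change one point at a time, and the Mecke formula proves the lemma. It remains to define $\mathcal E$ and treat $n\notin\mathcal E$.

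**The exceptional set.** By (3), the function $\phi(\lambda)=E\,D_0F(\omega_\lambda)$ is nondecreasing; we take $\omega_\lambda=\emptyset$ for $\lambda\le0$. We claim that for $n\notin\mathcal E$,
$$\phi(1+\delta)-\phi(1-\delta)\preceq\delta\qquad(0<\delta\le M). \tag{4}$$
Only $\delta\le1/2$ needs proof. Return briefly to the unit torus. As $n$ ranges over $[2^j,2^{j+1})$, the mesh $\mu$ takes at most two values, so at most $j$ functions $F$ occur when $j$ is large. For each of them $\phi(\lambda)=\psi(\lambda n)$, where $\psi$ is nondecreasing, does not depend on $n$, and satisfies $0\le\psi\le j$ on $[0,2^{j+2}]$.

Apply the Hardy–Littlewood weak-type inequality to the measure $d\psi$ on this interval. The set of $n$ for which
$$\psi(n+\delta n)-\psi(n-\delta n)>j^4\delta\quad\text{for some }\delta\le1/2$$
has measure $O(2^jj^{-3})$. Let $\mathcal E$ be the union of these sets over $F$ and $j$. Then $\int_{\mathcal E}dn/n=O(\sum_j j^{-2})$, and (4) holds outside $\mathcal E$.

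**Linearisation.** Let $-1\le f\le M$. Pass from $\omega$ to $\omega_{1+f}$ by inserting or deleting the relevant points $(x,t)\in\Pi$ in increasing order of $\delta=|t-1|$. When $(x,t)$ is processed, the other points present form a set between $\omega_{1-\delta}\setminus x$ and $\omega_{1+\delta}\setminus x$. So does $\omega\setminus x$. By (3), (4) and the Mecke formula, replacing every increment by $\pm D_xF(\omega\setminus x)$ costs $\preceq\|f\|_2^2$ in expectation.

Given $\omega$, the resulting sum has mean
$$Y(f)=\int f_+(x)D_xF(\omega)\,dx-\sum_{x\in\omega}f_-(x)D_xF(\omega\setminus x).$$
Its expected conditional variance is $\preceq\|f\|_1$. Therefore
$$E\big|F(\omega_{1+f})-F(\omega)-Y(f)\big|\preceq\|f\|_2^2+\|f\|_1^{1/2},\qquad EY(f)=\phi(1)\int f. \tag{5}$$

**Amplification.** Put $a=n^{c/2}$, $g_1=g\,1\{|g|\le1/a\}$ and $g_2=g-g_1$. Then $Y(g)=Y(ag_1)/a+Y(g_2)$. By the Poincaré inequality, $F(\omega)$ and $F(\omega_{1+ag_1})$ have variance $\preceq n$. Applying (5) to $ag_1$ gives
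$$E|Y(ag_1)-EY(ag_1)|\preceq\sqrt n+a^2\|g\|_2^2\preceq\sqrt n.$$
Also $E|Y(g_2)|\preceq\|g_2\|_1\le a\|g\|_2^2$. Since $EY(g)=0$, we obtain $E|Y(g)|\preceq n^{1/2-c/2}$. Now apply (5) to $g$ and use (1). ∎

### 3.4 Large radii: rare holes

A *cluster* is the part of $V_u$ in one component of $V_u^{10u}$. Equivalently, a nonempty set $C$ is a cluster if $C^{10u}$ is connected and $V_u\cap C^{20u}=C$. Call it *small* if $|C^{25u}|\le K\ell$, where $K=K(d,c)$ is a large constant. A *certificate* for $C$ is a set $P$ of at most $2\ell/\sqrt{\log u}$ sample points with $V_u(P)\cap C^{20u}=C$.

We use two partitions of $\mathbb T$ into congruent cubes: *tiles* of diameter in $[u/2,u]$, and *pixels* of diameter in $[\sqrt u/2,\sqrt u]$.

Let $C$ be small and $x\in C^u$. The tiles meeting $C^{24u}$ form a connected family of $O(\ell/u^d)$ tiles that covers $x$. In particular $C^{25u}$ has diameter $o(\ell)$. There are $e^{O(\ell/u^d)}$ such families, and each meets $O(\ell/u^{d/2})$ pixels. A *figure at $x$* is a union of pixels that all meet one such family. There are $n^{o(1)}$ figures at $x$.

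For $X\subset C^{21u}$ and $t\in[u/2,u]$, Kneser's inequality bounds the total volume of the pixels meeting $\{\operatorname{dist}(\cdot,X)=t\}$ by
$$\big|X^{t+2\sqrt u}\setminus X^{t-2\sqrt u}\big|=O(\ell/\sqrt u). \tag{6}$$

**Lemma 2.** *(i) With probability $1-O(n^{-5})$, both samples have $V_u\ne\emptyset$, and all their clusters are small and have certificates.*

*(ii) For the null sample and each $x$,*
$$E\big[e^{|C^u|};\ x\in C^u\text{ for a small cluster }C\big]\preceq1.$$

*Proof.* There are $\succeq n$ disjoint closed balls of radius $u$, each empty with probability $\succeq1$. So $V_u=\emptyset$ has negligible probability.

The tiles meeting a cluster are empty, and they are connected through steps of a bounded number of tiles. If the cluster is not small, there are at least $k\asymp K\ell/u^d$ of them. There are at most $ne^{O(k)}$ such families of size $k$. By (1), each is empty with probability at most $\exp(-\frac c2(k|\text{tile}|-1))$. For large $K$ the union bound is $O(n^{-5})$.

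For a small cluster $C$, let $X=V_{u/2}\cap C^{21u}$. Keep all sample points in the pixels meeting $\{\operatorname{dist}(\cdot,X)=u/2\}$. Keep also one point in every other nonempty pixel meeting $C^{21u}$.

Consider $x\in C^{20u}\setminus C$. If its distance to the sample lies in $(u/2,u]$, its nearest sample point is at distance exactly $u/2$ from $X$ and has been kept. Otherwise $x$ is within $u/2+\sqrt u\le u$ of a kept point. So the kept set $P$ satisfies $V_u(P)\cap C^{20u}=C$.

By (6), the first group of pixels is a figure of volume $O(\ell/\sqrt u)$. A fixed set of this volume contains more than $\ell/\sqrt{\log u}$ points with negligible probability, by the Poisson tail bound. There are $\preceq n$ figures in all. The second group contributes $O(\ell/u^{d/2})$ points. This proves (i).

For (ii), the pixels contained in $C^u$ form an empty figure $G$ at $x$, and $|G|\ge|C^u|-o(\ell)$ by (6). The expectation is thus at most $\sum_Ge^{|G|+o(\ell)}e^{-|G|}\preceq1$. ∎

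The *type* of a small cluster $C$ is the vector $z=(b_q^{r,s}(C))$ indexed by the high coordinates. It depends only on $C$ up to translation, because
$$V_r\cap C=\{x:\operatorname{dist}(x,\mathbb T\setminus C)>r-u\}\qquad(r\ge u).$$
When all clusters are small, the high part of $Z$ is a constant plus the sum of their types.

Let $\mathcal Z$ be the set of types of small clusters that have certificates. Then
$$\#\mathcal Z\preceq1. \tag{7}$$
To see this, note that only radii $O(\ell^{1/d})$ occur, so only $O(\ell^{2/d})$ coordinates can be nonzero. The set $V_r\cap C$ is a union of bounded components of the complement of the $o(\ell)$ balls about a certificate. By Alexander duality and the nerve theorem, each coordinate is at most $\ell^d$. This proves (7) for $d\ge3$. For $d=2$, the Delaunay complex of the certificate has $o(\ell)$ simplices. A type is then specified by a multiset of $o(\ell)$ bars among $O(\ell)$ rounded intervals, which gives $e^{o(\ell)}$ choices.

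Let $N_z$ count the small clusters of type $z$, and put $\Lambda_z=EN_z(\omega)$.

**Lemma 3.** *Uniformly in $z\in\mathcal Z$,*
$$E|N_z(\omega')-N_z(\omega)|\preceq n^{-c/2}(1+\Lambda_z)^{1/2}.$$

*Proof.* Put $\zeta(x,\xi)=1/|C^u|$ if $x\in C^u$ for a small cluster $C$ of $\xi$ of type $z$, and $\zeta(x,\xi)=0$ otherwise. Then $0\le\zeta\le1$, $N_z=\int\zeta\,dx$ and $E\zeta(x,\omega)=\Lambda_z/n$. In particular $\Lambda_z\le n$.

The value $\zeta(x,\xi)$ depends only on the points in $B_x=B(x,\ell)$. We discard configurations with more than $\ell^{d+1}$ points in $B_x$, whose contributions below are negligible. Define
$$S_x(\xi)=\sum_{p\in\xi\cap B_x}g(p)-\int_{B_x}g,\qquad T_x(\xi)=\max_{p\in\xi\cap B_x}g(p)^2+\int_{B_x}g^2,$$
and let $R_x(\xi)$ be the indicator of $T_x(\xi)>\ell^{-4d}$.

**The mean.** The likelihood ratio on $B_x$ is $e^{-\int_{B_x}g}\prod_p(1+g(p))$. When $R_x=0$, it equals $1+S_x+O(\ell^{2d+2}T_x)$. When $R_x=1$, we have $1+|S_x|\preceq T_x$. Hence
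$$\big|E\zeta(x,\omega')-E[\zeta(x,\omega)(1+S_x(\omega))]\big|\preceq E[\zeta(x,\omega)T_x(\omega)]+E[\zeta(x,\omega')R_x(\omega')]. \tag{8}$$
We integrate over $x$. By stationarity, we may replace $\omega\cap B_x$ by $x+\xi$ for a single unit Poisson process $\xi$ on $B_0$. The score $\zeta$ then does not depend on $x$. For fixed $\xi$ we have $\int S_x\,dx=0$ and $\int T_x\,dx\preceq\|g\|_2^2$. So the $S_x$ term disappears, and the first error term contributes
$$\preceq\Lambda_z\,n^{-1/2-c}\le n^{-c}\sqrt{\Lambda_z}.$$

For the last term of (8), condition on $\omega'$. The sample $\omega$ is obtained by keeping each point independently with probability at least $1/M$, and adding a Poisson process of intensity $g_-$. Suppose that the cluster $C$ counted by $\zeta(x,\omega')$ has a certificate. With probability at least $M^{-o(\ell)}\exp(-\int_{C^u}g_-)$, we keep the certificate and a point attaining the maximum in $T_x$, and add nothing in $C^u$. In that case $C$ is also a cluster of $\omega$, and $R_x(\omega)\ge R_x(\omega')$. Thus
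$$E[\zeta(x,\omega')R_x(\omega')]\preceq E\Big[\zeta(x,\omega)R_x(\omega)\exp\int_{C^u}g_-\Big]+n^{-5}.$$

Again fix $\xi$. Write $C^u=x+W$ and $|W|=t\ell$, so that $t\le K$. Jensen's inequality gives
$$\exp\int_{x+W}g_-\le\frac1{|W|}\int_W n^{t g_-(x+y)}\,dy.$$
Now $n^{tg_-}\le e^K+\ell^2g^2n^{tg_-}$ and $\int R_x\,dx\preceq\|g\|_2^2$. It follows that
$$\int R_x\exp\Big(\int_{x+W}g_-\Big)dx\preceq\int g^2n^{tg_-}\le\mathcal J_n(h)\,n^{\max(t,\,(1+t)/2)}.$$
The last step holds because $t(1-h)_++\min(h,1/2)$ is largest at $h=0$ or at $h=1/2$. This is the source of the weight in $\mathcal J_n$.

Since $n^t=e^{|W|}$, Lemma 2(ii) and Cauchy–Schwarz show that the last term of (8) contributes
$$\preceq n^{-c}\big(E[\zeta e^{|W|}]+\sqrt n\,E[\zeta e^{|W|/2}]\big)+n^{-4}\preceq n^{-c}(1+\sqrt{\Lambda_z}).$$
Writing $\Delta_z=N_z(\omega')-N_z(\omega)$, we have shown that $|E\Delta_z|\preceq n^{-c}(1+\sqrt{\Lambda_z})$.

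**The variance.** Let $X_x=\zeta(x,\omega')-\zeta(x,\omega)$. These variables are bounded by $1$ and are independent at distances above $2\ell$. Hence
$$\operatorname{Var}\Delta_z\preceq\int E|X_x|\,dx=E\Delta_z+2\int E(X_x)_-\,dx.$$
We have $(X_x)_-\le\zeta(x,\omega)1\{\omega\ne\omega'\text{ on }B_x\}$, and
$$P(\omega\ne\omega'\text{ on }B_x\mid\omega)\le\sum_{p\in\omega\cap B_x}|g(p)|+\int_{B_x}|g|. \tag{9}$$
Integrating with $\xi$ fixed gives $\int E(X_x)_-\,dx\preceq\Lambda_z\|g\|_1/n\le\Lambda_zn^{-1/4}$. Thus $\operatorname{Var}\Delta_z\preceq n^{-c}(1+\Lambda_z)$, and the lemma follows. ∎

### 3.5 Local switches

Small differences do not by themselves imply closeness in total variation, since a test could exploit an exact relation among the coordinates. To exclude this we build local modifications that move $Z$ in every direction required.

A *room* is a set $A$ of diameter at most $\ell$ that is a finite union of cubes from a grid of side at least $1$. A configuration $\xi$ *seals* $A$ if both of the following hold:

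- every point of $A$ within $2\tau$ of $\partial A$ is within $\tau$ of $\xi\cap A$;
- every point outside $A$ within $2\tau$ of $\partial A$ is within $\tau$ of $\xi\setminus A$.

Sealing is an increasing event that depends on the points within $3\tau$ of $\partial A$. Covering the two collars by balls of radius $\tau/2$ and applying the Harris inequality shows that its null probability is at least $e^{-O(\operatorname{area}\partial A)}$.

If $A$ is sealed and $r\ge\tau$, then $V_r$ misses both collars. Moreover, a point beyond the collars has its nearest sample point on its own side. Indeed, a segment to the other side first reaches the collar at distance $2\tau$ from $\partial A$, and there a sample point on the original side is within $\tau$. So $V_r\cap A$ depends only on $\xi\cap A$, and $V_r\setminus A$ only on $\xi\setminus A$. By §3.2,
$$Z(\xi)=y+(\text{a function of }\xi\setminus A),\qquad y=\big(\#(\xi\cap A),\ (b_q^{r,s}(A))\big). \tag{10}$$
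We call $y$ the *content* of the room.

A *switch of weight $\Lambda$* is a room together with two contents $y^0,y^1$. We require, for $i=0,1$, that the null sample seal the room with content $y^i$ with probability $\succeq\Lambda/n$. The *step* of the switch is $y^1-y^0$.

**Lemma 4.** *(i) Every unit vector in a low coordinate is a signed sum of at most eight steps of switches of weight $n$.*

*(ii) For each $z\in\mathcal Z$ with $\Lambda_z\ge1$, there is a switch of weight $\Lambda_z$ whose step has high part $z$ and low entries of size $\preceq1$.*

*Proof.* (i) First fix $u$ and measure lengths in units of $\tau$. Let $I_q[i,j]$ be the vector whose degree-$q$ coordinate $(r,s)$ is $1\{r\ge i\}1\{s\le j\}$ and whose other coordinates vanish. It is zero if $i>j$.

For a bounded open set $O$, consider the ranks $b_q^{r,s}$ of the sets $O_r=\{x:\operatorname{dist}(x,O^c)>r\}$. Given $1\le i\le j$, put $r_0=i-\frac12$, $r_1=j+\frac12$ and $a=(r_1^2-r_0^2)^{1/2}$.

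- The ball $\{|x|<r_1\}$ gives $I_{d-1}[1,j]$.
- The shell $\{r_1<|x|<3r_1\}$ gives $I_{d-1}[1,j]+I_0[1,j]$.
- For $1\le q<d$, the set $\{(x_1,x_2)\in\mathbb R^{d-q}\times\mathbb R^q:(|x_1|-a)^2+|x_2|^2<r_1^2\}$ gives $I_{d-1}[1,j]+I_q[i,j]$.

In the third case, $O_r$ retracts linearly onto its slice $x_2=0$. On that slice the distance to $O^c$ is $(r_0^2+|x_1|^2)^{1/2}$ for $|x_1|\le a$, and $(a+r_1-|x_1|)_+$ otherwise. The slice of $O_r$ is therefore a ball for $r<r_0$, and has the homotopy type of $S^{d-1-q}$ for $r_0\le r<r_1$.

Each of these shapes is semialgebraic. After a slight dilation, which preserves its vector, no positive integer is a critical value of $\operatorname{dist}(\cdot,O^c)$. Place $O$ deep inside a large cube $A$, and let $\xi$ be a finite $\theta$-dense subset of $A\setminus O$.

As $\theta\to0$, limits of critical points of $\operatorname{dist}(\cdot,\xi\cup A^c)$ at positive levels are critical points of $\operatorname{dist}(\cdot,O^c)$. So for small $\theta$, neither function has a critical value in a fixed neighbourhood of the positive integers. The two functions differ by at most $\theta$. Interleaving their superlevel sets shows that they have the same ranks at all integer pairs.

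For every large $k$, the null sample seals $A$ and restricts to such a $k$-point set with positive probability. The same holds for $O=\emptyset$. Comparing $O$ with $\emptyset$ at equal $k$ realises each listed vector as a step. Comparing $k$ with $k+1$ for $O=\emptyset$ gives the unit vector for the number of points.

For $q\ge1$, the unit vector at $(i,j)$ is
$$I_q[i,j]-I_q[i+1,j]-I_q[i,j-1]+I_q[i+1,j-1].$$
For $q=0$, the unit vector at $(j,j)$ is $I_0[1,j]-I_0[1,j-1]$.

For fixed $u$ we have used finitely many rooms. Their probabilities are bounded below uniformly in $\tau\in(\eta/2,\eta]$. We let $u_n$ grow so slowly that their diameters and inverse probabilities are at most $\log n$. This proves (i).

(ii) With probability at least $\Lambda_z/n$, the origin lies in $C^u$ for a small cluster $C$ of type $z$. Let $A$ be the union of the tiles meeting $C^{5u}$. There are $n^{o(1)}$ possibilities for $A$, and each is a room with boundary area $O(\ell/u)$. So for one fixed $A$, the event
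$$E_1=\{V_u\cap A\text{ is at distance at least }5u\text{ from }\partial A,\text{ and its high ranks are }z\}$$
has probability $\succeq\Lambda_z/n$.

Adding points within $3\tau$ of $\partial A$ preserves $E_1$. Condition on all other points and apply the Harris inequality. This shows that $E_1$ and sealing occur together with probability $\succeq\Lambda_z/n$.

Let $E_0$ be the event that every tile of $A$ contains a point, which implies $V_u\cap A=\emptyset$. It is increasing and has probability at least $2^{-O(\ell/u^d)}$. Hence $E_0$ and sealing occur together with probability $\succeq1$.

Outside a negligible event, $A$ holds at most $\ell^{d+1}$ points, so each low entry of its content is at most $\ell^{O(1)}$. There are $O(v^2)$ low entries, and hence $n^{o(1)}$ possible low parts. Take the most likely one on each of the two sealed events. ∎

### 3.6 Proof of Theorem 1(a)

Take the switches of Lemma 4(i), and those of Lemma 4(ii) with $\Lambda_z\ge n^{c/4}$. Index them by $k$, with steps $e_k$ and weights $\Lambda_k$. By (7), there are $n^{o(1)}$ of them.

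**Expanding the difference.** Let $\Delta=Z(\omega')-Z(\omega)$. By Lemma 3, outside an event of probability $\preceq n^{-3c/8}$, every $z\in\mathcal Z$ with $\Lambda_z<n^{c/4}$ has $\Delta_z=0$. Assume this and the conclusion of Lemma 2(i).

Subtract from $\Delta$ the corresponding step $\Delta_z$ times for each remaining type. What is left has only low coordinates, and we expand it by Lemma 4(i). This gives integers $a_k$ with $\Delta=\sum_ka_ke_k$. By Lemmas 1 and 3, the sum $\sum_k|a_k|\Lambda_k^{-1/2}$ has expectation $\preceq n^{-c/2}$ on this event. Markov's inequality shows that, outside an event of probability $\preceq n^{-c/4}$,
$$\Delta=\sum_ka_ke_k\quad\text{for some integers with}\quad\sum_k|a_k|\Lambda_k^{-1/2}\le n^{-c/4}. \tag{11}$$

**Placing the switches.** Translate each room $A_k$ so that it contains the origin. Let $G_{k,i}(x)$ be the event that $\omega$ seals $A_k+x$ with content $y_k^i$ and that $\omega=\omega'$ on $B(x,2\ell)$.

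Given the first condition, the probability that the second fails has average $\preceq\|g\|_1/n\le n^{-1/4}$ over $x$. This follows as in (9). Hence, for $x$ in a set of volume at least $n/2$, we have $P(G_{k,i}(x))\succeq\Lambda_k/n$ for all $k$ and $i$.

Choose $\succeq n$ such sites at mutual distances at least $5\ell$. Divide them among the indices $k$, giving $\succeq n$ sites to each. A site $x$ of index $k$ is *active*, in state $i$, if $G_{k,i}(x)$ occurs. Write $p_i(x)$ for the probability of this event.

**Conditioning.** Let $\mathcal F$ record the set of active sites and both samples outside the active rooms. Each $G_{k,i}(x)$ is the intersection of a condition inside the room with a condition outside it, and the latter does not depend on $i$. Given $\mathcal F$, the states are therefore independent Bernoulli variables with parameters $p_1/(p_0+p_1)$.

Let $X_k$ count the active sites of index $k$ in state $1$. By (10),
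$$Z(\omega)=Z_0+\sum_kX_ke_k,\qquad Z(\omega')=Z_0+\Delta+\sum_kX_ke_k,$$
where both $Z_0$ and $\Delta$ are $\mathcal F$-measurable.

The conditional variance $\sigma_k^2$ of $X_k$ is a sum of independent random variables in $[0,1]$. Its mean is
$$\sum_x\frac{p_0(x)p_1(x)}{p_0(x)+p_1(x)}\succeq\Lambda_k\ge n^{c/4}.$$
By the Chernoff bound, $\sigma_k^2\succeq\Lambda_k$ for all $k$ outside a negligible event.

A sum of independent Bernoulli variables with variance $\sigma^2$ is unimodal, and its largest atom is $O(1/\sigma)$. Shifting it by an integer $a$ thus changes its law by $O(|a|/\sigma)$ in total variation. On (11), the conditional laws of $Z(\omega)$ and $Z(\omega')$ are therefore at distance
$$O\Big(\sum_k|a_k|/\sigma_k\Big)\preceq n^{-c/4}.$$
Averaging over $\mathcal F$ and adding the exceptional probabilities gives a bound of $n^{-c/4+o(1)}$. This is at most $n^{-c/5}$ for large $n$. ∎

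## 4 What the law predicts: barcodes against kernels

Divide the unit torus into cubes of side $\varepsilon$, where $1/\varepsilon$ is an integer. In one unknown cube $Q$, set the density to $\rho=1-\delta$ on the left half and to $1+\delta$ on the right half, where $0<\delta\le1$. Elsewhere the density is $1$. Put $m=n\varepsilon^d$. A sequence of tests is *consistent* if its level and its largest type II error over $Q$ both tend to zero.

A *kernel test* rejects when
$$T=a+\sum_xf(x)+\sum_{x\ne y}k(x,y)>0,$$
with sums over the sample. The constant $a$ and the measurable functions $f,k$ are arbitrary. They may depend on $n,\varepsilon,\delta$ and on an independent reference sample. This class contains the Poissonised MMD statistic [22] for every kernel and every fixed threshold.

**Theorem 2 (the best kernel).** *Suppose that $m/\log n\to\infty$, and put $\kappa_n=n\delta^2\varepsilon^{3d/2}$. If $\kappa_n\to\infty$, the Gaussian kernel of bandwidth $\varepsilon$ gives a consistent test. If $\kappa_n\to0$, the two error probabilities of every kernel test sum to at least $1/144-o(1)$.*

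*Proof.* Work on the torus of volume $n$. Let $B=n/m$ be the number of cubes, so that $\kappa_n=m\delta^2/\sqrt B$.

Let $k$ be the periodised Gaussian density of width $m^{1/d}$. For a sample $\xi$, put $T_0=\sum_{x\ne y}k(x-y)-2\#\xi+n$. Then
$$E_hT_0=\langle g,k*g\rangle,\qquad \operatorname{Var}_hT_0\le8n\|k\|_2^2+8\|k*g\|_2^2=O(B+E_hT_0).$$
We have $\|g(\cdot+y)-g\|_2^2=O(|y|m^{-1/d})\|g\|_2^2$. Hence a fixed fraction of the spectral mass of $g$ lies at frequencies $O(m^{-1/d})$, and $E_hT_0\asymp m\delta^2$. Chebyshev's inequality gives the first claim.

For the second claim, we may assume $B\to\infty$. Indeed, along a subsequence with $B$ bounded we have $m\delta^2\to0$, and the laws of the samples themselves merge.

Condition on $\omega_2$. With probability tending to one, it has at most $3m$ points in every cube. Encode membership in $\omega$ and in $\omega'$ by sign vectors $s$ and $s'$ indexed by $\omega_2$. The entries of $s$ are independent and fair. Those of $s'$ are independent with means $g(x)$, and $s'=s$ outside $Q$. The two values of $T$ are $p(s)$ and $p(s')$ for one multilinear polynomial $p$ of degree at most two.

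Let $\|p\|$ be the Euclidean norm of the coefficients, and let $p_Q$ collect the monomials that involve a point of $Q$. Then $\sum_Q\|p_Q\|^2\le2\|p\|^2$. Expanding about the means and using Cauchy–Schwarz gives
$$Ep_Q(s')^2=O(1+m^2\delta^4)\|p_Q\|^2.$$
For a uniformly chosen $Q$, it follows that
$$E\big(p(s')-p(s)\big)^2=O(B^{-1}+\kappa_n^2)\|p\|^2=o(\|p\|^2).$$
Hypercontractivity gives $Ep(s)^4\le81\|p\|^4$ [23]. By the Paley–Zygmund inequality, $|p(s)|\ge\|p\|/2$ with probability at least $1/144$. The two samples therefore receive the same decision with probability at least $1/144-o(1)$, which is trivially true also when $p=0$. On that event one of the two decisions is wrong. ∎

For this family, $\mathcal J_n\asymp m\delta^2n^{-\min(\rho,1/2)}$. Theorems 1 and 2 now give the comparison.

**Corollary 1 (the one-third rule).** *Let $\eta\le\eta_0(d,2)$ and $m=n^{\gamma+o(1)}$ with $0<\gamma\le1$. Each class below contains a consistent test when $\gamma$ is above the stated threshold, and none when $\gamma$ is below it.*

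| change | barcode tests | kernel tests |
|---|---|---|
| fixed $\rho\in[0,1)$ | $\min(\rho,\tfrac12)$ | $\tfrac13$ |
| $\delta=n^{-\alpha}$, $\alpha>0$ | $\tfrac12+2\alpha$ | $\tfrac13+\tfrac43\alpha$ |

*Below the barcode threshold, the power of every barcode test exceeds its level by $o(1)$. In the first row this holds along all $n$, and in the second along $n\notin\mathcal E$.*

The first row needs no exceptional set, because $\gamma<1/2$ gives the $L^1$ condition of Theorem 1(a).

**Deep, fine holes favour persistence.** If $\rho<\gamma<1/3$, the covering radius detects the hole and no kernel test is consistent. In this model, this supplies the case for persistence on fine structure that [1] asks for.

**Shallow or coarse changes favour kernels.** If $1/3<\gamma<\min(\rho,1/2)$, the matched Gaussian kernel is consistent and every barcode test is powerless. For fixed $\varepsilon$, the critical amplitudes are $n^{-1/4}$ for barcodes and $n^{-1/2}$ for kernels. No summary of the recorded barcode closes this gap.

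**The right summary depends on the depth.** The covering radius attains the barcode threshold for $\rho<1/2$, and the Euler characteristic attains it for $\rho>1/2$.

## 5 Discussion and limitations

**Precision.** Theorem 1(a) holds for each fixed $\eta$ and $\Phi$. We make no claim about exact barcodes, which can determine a point cloud locally up to isometry [24]. The cap is used in the proof: it prevents one coordinate from involving both a rare hole and a radius at which the vacant set may percolate. We do not know whether the cap or the set $\mathcal E$ can be removed.

**Model.** The cancellation in Lemmas 1 and 3 uses translation invariance of the null, so the law should not be applied to a non-uniform reference. The duality argument is specific to the Čech filtration. The experiments in [1] use Vietoris–Rips filtrations of small windows of embeddings, and our asymptotic results do not contradict those measurements.

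**Kernels.** Theorem 2 does not cover kernels or thresholds chosen from the tested sample, or maxima over many statistics. For example, scanning the counts in all half-cubes is consistent once $m\delta^2/\log n\to\infty$, by the Chernoff bound.

**Sharpness.** We determine exponents. The window $\mathcal J_n=n^{o(1)}$ remains open.

## 6 Conclusion

For Poisson samples on a flat torus, tested against uniformity, the power of a fixed-precision Čech barcode is governed by $\int(h-1)^2n^{\max(1/2,\,1-h)}$. The lower bound covers every summary and every bounded density, outside a sparse set of sample sizes. For step densities and a fine enough grid, two elementary statistics match it. On localised changes, the barcode has a better detection exponent than every fixed-threshold kernel test exactly when the density in the hole is below one third of the background.
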